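# STABLE IDENTIFIABILITY OF SUPERPOSED FEATURES UP TO NEARLY THE GENERIC RANK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An exact fourth cumulant in dimension $d$ determines about $d^3/24$ generic feature directions. An estimated cumulant is useful only if every dictionary that nearly reproduces it is near the true one, and polynomial bounds of this kind have stopped at order $d^2$ features. We prove such a bound for $d^{3-\gamma}$ features, for every $\gamma>0$. More generally, take any order $p\ge3$ and any $K\le d^{p-1-\gamma}$ directions with a small Gaussian perturbation. The distance from the true decomposition to any other with $K$ polynomially bounded terms is then at most a polynomial times the distance between the two tensors. The competitor may be signed, coherent and chosen after seeing the dictionary. If it has $E\le d^{p-2-\gamma}$ surplus terms, it must still contain all but $E\cdot\mathrm{polylog}(d)$ of the true ones. Neither exponent, $p-1$ or $p-2$, can be increased. Consequently, minimum-distance estimation from fourth cumulants has polynomial sample complexity almost up to the algebraic limit.

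## 1 INTRODUCTION

A fitted dictionary supports a claim about features only if no substantially different dictionary fits as well. For independent non-Gaussian features, this is a question about decomposing the fourth cumulant into rank-one terms. Algebraic geometry settles the exact version up to the generic rank (Chiantini et al., 2017). It does not exclude a second, unrelated dictionary whose cumulant differs by an exponentially small amount.

Anonymous (2027), our starting point, isolates this gap. Their finite-sample theorem depends on a local conditioning constant $\gamma_*$ and a global separation margin $\Delta_*$. The first is assumed positive, and the second is positive by compactness. Neither has a quantitative lower bound, so the theorem does not say whether polynomially many samples suffice. The analogous problem for tensors in general, making generic uniqueness robust, was raised by Bhaskara, Charikar and Vijayaraghavan (2014).

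We bound both constants below by an inverse polynomial, losing only an arbitrarily small power of $d$ in the rank. There are two obstacles. Above rank $d^{p/2}$, the matrix flattenings of the tensor are too small to reveal its terms. A direct union bound also fails, because a competitor has as many parameters as the dictionary has random entries.

Our proof uses a small block of coordinates. A competitor's restriction to the block forces its other rows to be affine functions of the corresponding true rows. The randomness outside the block then forces that affine map to be almost a scaled permutation. This shortens the description of the competitor on the block, and the argument can be repeated until nothing is left to describe.

We make three contributions. First, we prove a global Lipschitz bound for smoothed symmetric decompositions of every order. Second, we determine, up to an arbitrarily small power, how far the width may be overestimated before the features can be lost. Third, we obtain a finite-sample guarantee with no basin condition and no unknown geometric constant.

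**Appendix map.** Section A fixes notation and section B outlines the argument. Section C proves the auxiliary lemmas. Sections D and E contain the two main steps, and section F deduces the results of section 3.

## 2 RELATED WORK

**Superposition and cumulant identification.** The superposition model represents more features than dimensions (Elhage et al., 2022). Wang and Seigal (2024) study exact identifiability of overcomplete independent component analysis. Anonymous (2027) combines exact cumulant identifiability with robust estimation and a bias term for dependent sources. We supply the two constants that this analysis leaves open.

**Exact and robust uniqueness.** For fixed order, the theorem of Kruskal (1977) applies directly to rank $O(d)$, and Bhaskara, Charikar and Vijayaraghavan (2014) made it robust against bounded competitors. Generic nonsingularity of the Jacobian (Alexander and Hirschowitz, 1995) and generic uniqueness (Chiantini et al., 2017) reach rank about $d^{p-1}/p!$, without quantitative bounds.

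In the smoothed model, stable decomposition is known at rank of order $d^{\lfloor(p-1)/2\rfloor}$ (Bhaskara, Charikar, Moitra and Vijayaraghavan, 2014), at $d^2/10$ for $p=4$ (Ma et al., 2016), and at order $d^{p/2}$ for even $p$ (Bhaskara et al., 2019). For fully random directions, Ma et al. reach $d^{3/2}/\mathrm{polylog}(d)$ at order three. A recent preprint (arXiv:2612.07768) shows that the maximizers of a quartic polynomial still approximate random components beyond the spectral threshold. These last two results locate planted components, which is different from excluding every competing decomposition. We know of no earlier polynomial uniqueness bound approaching the exponent $p-1$.

**Sources of the tools.** Lemma C.1 is the usual leave-one-out argument (Anderson et al., 2014). Lemma C.3 uses the log-determinant potential familiar from linear bandits (Abbasi-Yadkori et al., 2011). Lemma C.4 is a real, approximate counterpart of the comparison between slice rank and analytic rank for trilinear forms (Adiprasito et al., 2021; Cohen and Moshkovitz, 2021). Its proof borrows the idea of operator and tensor scaling (Gurvits, 2004; Derksen, 2022).

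## 3 STABLE IDENTIFIABILITY AND FEATURE RECOVERY

### 3.1 Model and Competing Decompositions

Fix an integer $p\ge3$ and $\gamma\in(0,1)$. A parameter $\Lambda\ge d$ bounds all scales; the main case is a fixed power of $d$. Let

$$X=\bar W+\sigma G\in\mathbb R^{d\times K},\qquad \Lambda^{-1}\le\sigma\le1,$$

where $\bar W$ is arbitrary with columns of norm at most one and $G$ has independent standard Gaussian entries. The dictionary $W=[w_1|\cdots|w_K]$ consists of the normalized columns of $X$. Taking $\bar W=0$ gives uniform spherical directions. Write

$$\Phi_p(\lambda,W)=\sum_k\lambda_kw_k^{\otimes p}.$$

Weights $\lambda$ are *admissible* if $\Lambda^{-1}\le|\lambda_k|\le\Lambda$. A *competitor of width $K'$* is a pair $(\mu,U)$ with $K'$ real unit columns $u_j$ and $|\mu_j|\le2\Lambda$. When $K'=K$, put

$$\operatorname{dist}\big((\lambda,W),(\mu,U)\big)=\min_\pi\max_k\big\|\lambda_kw_k^{\otimes p}-\mu_{\pi(k)}u_{\pi(k)}^{\otimes p}\big\|_F ,$$

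where $\pi$ ranges over permutations.

### 3.2 Global Stability

**Theorem 3.1 (Stable identifiability).** *There are $C,c,d_0>0$, depending only on $p$ and $\gamma$, with the following property. Suppose*

$$d\ge d_0,\qquad K\le d^{\,p-1-\gamma},\qquad d\le\Lambda\le\exp(d^c). \tag{1}$$

*With probability at least $1-1/\Lambda$, every admissible $\lambda$ and every competitor of width $K$ satisfy*

$$\operatorname{dist}\big((\lambda,W),(\mu,U)\big)\le\Lambda^C\,\|\Phi_p(\lambda,W)-\Phi_p(\mu,U)\|_F. \tag{2}$$

The event concerns $W$ alone, so both the weights and the competitor may depend on $W$. Nearby competitors give $\gamma_*\ge\Lambda^{-O(1)}$. Competitors outside a basin of radius $\Lambda^{-O(1)}$ give $\Delta_*\ge\Lambda^{-O(1)}$. Since zero weights are allowed, (2) also keeps the true tensor at distance at least $\Lambda^{-C-1}$ from every competitor of smaller width.

### 3.3 Overspecified Width and Sharpness

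The number of features is rarely known in advance. The next theorem permits $E$ surplus terms.

**Theorem 3.2 (Surplus terms).** *There are $C,c,d_0>0$, depending only on $p$ and $\gamma$, with the following property. Assume (1), and fix $0\le E\le d^{\,p-2-\gamma}$ and $\exp(-d^{2c})\le\varepsilon\le\Lambda^{-C}$. With probability at least $1-1/\Lambda$, the following holds for every admissible $\lambda$ and every competitor of width $K+E$. If*

$$\|\Phi_p(\lambda,W)-\Phi_p(\mu,U)\|_F\le\varepsilon,$$

*then all but at most $E\log^C(1/\varepsilon)$ of the terms $\lambda_kw_k^{\otimes p}$ lie within $\Lambda^C\varepsilon$ of distinct terms of the competitor.*

**Proposition 3.3 (Both exponents are optimal).**

*(i) If $K>d^{p-1}$ and the columns of $W$ are pairwise non-parallel, then (2) fails with any finite constant.*

*(ii) For every unit vector $z$, the tensor $\Phi_p(\lambda,W)$ equals $\sum_k\lambda_k(w_k+z)^{\otimes p}$ plus at most $2^{p-1}d^{p-2}$ symmetric rank-one terms, each of norm at most $d^{O(1)}\max_k|\lambda_k|$.*

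For spherical $W$ and fixed $z$, with high probability the directions of the vectors $w_k+z$ are at constant distance from every true direction. At order four, therefore, $d^{2-\gamma}$ surplus terms can disturb only $d^{2-\gamma}\,\mathrm{polylog}(d)$ features, while $8d^2$ surplus terms can displace the entire dictionary.

### 3.4 Finite-Sample Recovery as a Corollary

Let $h=W\phi+\xi$, with Gaussian noise independent of $\phi$. The fourth cumulant of $h$ is $\mathcal T_h=\Phi_4(\lambda,W)+\mathcal B$. Here $\lambda_k$ is the fourth cumulant of $\phi_k$, and $\mathcal B$ collects the cross-cumulants, which vanish for four-wise independent sources. Given an estimate $\widehat{\mathcal T}$, let $\widehat\theta$ minimize $\|\widehat{\mathcal T}-\Phi_4(\theta)\|_F$ over admissible weights and $K$ unit columns.

**Corollary 3.4 (Recovery without a basin condition).** *Let $p=4$ and let $\lambda$ be admissible. On the event of Theorem 3.1,*

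$$\operatorname{dist}\big((\lambda,W),\widehat\theta\big)\le2\Lambda^C\big(\|\widehat{\mathcal T}-\mathcal T_h\|_F+\|\mathcal B\|_F\big).$$

Put $M_8=(\mathbb E\|h\|^8)^{1/8}$. With $N\gtrsim\log(d/\delta)$ samples, the median-of-means estimator of Anonymous (2027, Lemma G.4) has error $O(M_8^4d^2\sqrt{\log(d/\delta)/N})$ with probability $1-\delta$. When $\mathcal B=0$, accuracy $\alpha$ for up to $d^{3-\gamma}$ features thus needs only $\Lambda^{O(1)}M_8^8\alpha^{-2}\log(2/\delta)$ samples.

### 3.5 Scope

The results concern real symmetric decompositions with bounded weights. They give no efficient algorithm for the minimization in Corollary 3.4. The exponent $C$ is large and grows as $\gamma$ decreases, so the bounds are asymptotic and do not reach a constant fraction of the generic rank.

## 4 CONCLUSION

For smoothed dictionaries, polynomial stability and exact generic uniqueness hold up to the same power of the dimension. The limit on usable identification from fourth cumulants is therefore $d^{3-o(1)}$ features. The scale $d^2$ has a different role: it is the amount of surplus width at which a perfect fit stops implying that the features have been found.

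## A NOTATION AND KEY RELATIONS

We prove Theorem 3.2 first. Set

$$\ell=\log\frac1\varepsilon,\quad \eta=\frac\gamma p,\quad m=\lceil d^{1-\eta}\rceil,\quad L=\Big\lceil\frac{2p}\eta\Big\rceil,\quad n=\Big\lfloor\frac d{3p(L+1)}\Big\rfloor .$$

The *block* is the coordinate set $I=[m]$. Through section F.1, $w_k$ denotes the unnormalized column of $X$. The rows of $X$ are $x_i$, and $\circ$ is the entrywise product.

An object is *bounded* if its norm is at most $\Lambda^{O(1)}$. A scalar is *bounded below* if its modulus is at least $\Lambda^{-O(1)}$. We write $Y\approx Y'$ if $\|Y-Y'\|\le\Lambda^{O(1)}\varepsilon$. All dimensions are at most $d^{O(1)}$, so the choice among the usual norms does not matter.

Three more terms refer to an integer $\rho\ge0$:

- *Few* means at most $\rho\,\ell^{O(1)}$. **When $\rho=0$, few means none.**
- For matrices, $Y\equiv Y'$ means that $Y-Y'\approx F$, where the rank of $F$ is few.
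- An event is *plausible* if its probability is at least $\Lambda^{-O(1)}\exp(-\rho\,\ell^{O(1)})$.

In every statement, the constants in the conclusion depend only on $p$, $\gamma$ and the constants in the hypotheses. Statements are composed only $O(1)$ times, so all these constants are fixed before $C$, $c$ and $d_0$. We then take $C$ so large that every error $\Lambda^{O(1)}\varepsilon$ is much smaller than every lower bound $\Lambda^{-O(1)}$. Finally we choose $c$ and $d_0$ so that every factor $\ell^{O(1)}$ is at most $d^{\eta/4}$.

We use three elementary facts.

**(A1) Nets.** Rounding $s$ bounded real parameters to multiples of $\varepsilon$ leaves $e^{O(s\ell)}$ possibilities.

**(A2) Maximal volume.** A matrix of rank $b$ has $b$ columns that express every column with coefficients in $[-1,1]$. To see this, choose columns of maximal volume and use Cramer's rule. Apply this to the equations of a subspace $N$ of codimension $b$. It gives a bounded linear projection $\Pi_N$ onto $N$ that changes only $b$ fixed coordinates.

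**(A3) Calculus of $\equiv$.** Multiplication by bounded matrices preserves $\equiv$. Also, $\operatorname{diag}(v)\equiv0$ exactly when $v\approx0$ outside few coordinates.

If a product of bounded square matrices is $\equiv \mathrm{Id}$, then each diagonal factor is bounded below outside few coordinates. Indeed, write the product as $\approx\mathrm{Id}-F$. Setting to zero the entries below a suitable $\Lambda^{-O(1)}$ moves the product by at most $1/4$, so it stays injective on $\ker F$.

For bounded square matrices, $M'M\equiv\mathrm{Id}$ implies $MM'\equiv\mathrm{Id}$. Indeed, $\|Mv\|\ge\Lambda^{-O(1)}\|v\|$ on $\ker F$. Thus $M(\ker F)$ has the same dimension as $\ker F$, and $MM'\approx\mathrm{Id}$ there.

## B LOGICAL DEPENDENCIES OF THE APPENDIX

The proof maintains a finite list, determined by the block rows, that approximates the block part of every competitor. Let $H$ bound the logarithm of its size.

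Section D converts this list into a list of affine rules for all rows. Section E shows that a rule which fits the tensor agrees with the truth, except on about $H/d$ terms and in about $H/d^{p-1}$ directions. Describing those exceptions on the block costs about

$$H\cdot\Big(\frac md+\frac K{d^{p-1}}\Big),$$

which is smaller than $H$ by a power of $d$. Section F iterates this contraction.

## C AUXILIARY GEOMETRIC AND PROBABILISTIC LEMMAS

**Lemma C.1 (Conditioning on the block).** *With probability at least $1-1/(4\Lambda)$, the matrix with columns $w_{k,I}^{\otimes(p-1)}$ has least singular value at least $\Lambda^{-O(1)}$.*

*Proof.* Put $q=p-1$. We have $\dim\mathrm{Sym}^q(\mathbb R^m)\ge m^q/q!\ge K$. Condition on all columns but the $k$th, and choose a unit symmetric tensor $F$ orthogonal to them. The Gaussian polynomial $f=\langle F,w_{k,I}^{\otimes q}\rangle$ has $\|f\|_{L^2}\ge\sigma^q$, by its top Hermite component.

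Carbery and Wright (2001) prove that a degree-$q$ Gaussian polynomial satisfies $\Pr(|f|\le t\|f\|_{L^2})=O(qt^{1/q})$. Take $t=\Lambda^{-O(1)}$ and a union bound over $k$. Every column is then at distance at least $t\sigma^q$ from the span of the others, so the least singular value is at least $t\sigma^q/\sqrt K$. ∎

Below, $x\sim\mathcal N(\bar x,\sigma^2\mathrm{Id})$ has arbitrary mean. If a matrix $\Omega$ has $s$ singular values at least $\tau$, then its singular value decomposition gives, for every $v$,

$$\Pr(\|\Omega x-v\|\le\delta)\le\big(\delta/(\sigma\tau)\big)^s. \tag{C.1}$$

**Lemma C.2 (Linear relations).** *Fix $\Omega$ and $v$. If it is plausible that $\Omega x\approx v$ outside few coordinates, then $\Omega\equiv0$.*

*Proof.* There are at most $\exp(\rho\ell^{O(1)})$ possible exceptional sets, so the event remains plausible for one fixed set. Delete those rows. Let the probability be at least $\Lambda^{-a}e^{-s}$, with $s$ a few integer, and let the tolerance be $\delta$. If $s+1$ singular values exceeded $\Lambda^{a+2}\delta$, then (C.1) would bound the probability by $\Lambda^{-(a+1)(s+1)}$, a contradiction. ∎

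**Lemma C.3 (Small rank increments).** *Let $[V_1|\cdots|V_n]$ be bounded and have rank at most $b$. For at least $n/2$ indices $i$, the domain of $V_i$ has a subspace of codimension $O(b\ell/n)$ with the following property. For each bounded $q$ in it, $V_iq$ is $\approx$ a combination of at most $b$ columns of $V_1,\dots,V_{i-1}$, with bounded coefficients.*

*Proof.* Regard the columns as vectors in $\mathbb R^b$, and put $G_i=\varepsilon^2\mathrm{Id}+\sum_{j\le i}V_jV_j^\top$. Then

$$\sum_i\log\det(\mathrm{Id}+V_i^\top G_{i-1}^{-1}V_i)=\log\frac{\det G_n}{\det G_0}=O(b\ell).$$

For at least half the indices, $V_i^\top G_{i-1}^{-1}V_i$ therefore has $O(b\ell/n)$ eigenvalues above one. Take the span of its other eigenvectors. For $q$ in this span, set $z=G_{i-1}^{-1}V_iq$. Then

$$V_iq=\varepsilon^2z+\sum_{j<i}V_j(V_j^\top z),\qquad \varepsilon^2\|z\|^2+\sum_{j<i}\|V_j^\top z\|^2\le\|q\|^2 .$$

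The term $\varepsilon^2z$ has norm at most $\varepsilon\|q\|$. By (A2), the sum can be rewritten using at most $b$ columns. ∎

**Lemma C.4 (From plausible low rank to a subspace).** *Let $P$ be a linear map from $\mathbb R^r$ to $r\times r$ matrices, and fix $\Omega_0$. If $P(x)+\Omega_0\equiv0$ is plausible, then there is a subspace $N$, whose codimension is few, such that $P(z)\equiv0$ for all bounded $z\in N$.*

*Proof.* For $\rho=0$ this is Lemma C.2, so assume $\rho\ge1$. Suppose that, with probability $\kappa$, the matrix $P(x)+\Omega_0$ is within Frobenius distance $\delta$ of rank at most $s$. View $P^0=\sigma P/(\sqrt2\delta)$ as a three-way tensor. Over positive definite $A_1,A_2,A_3$, maximize

$$\sum_{a=1}^3(\log\det A_a-\operatorname{tr}A_a)-\|Q\|_F^2,\qquad Q=(A_1^{1/2}\otimes A_2^{1/2}\otimes A_3^{1/2})P^0 .$$

The maximum exists because the first sum tends to $-\infty$ at the boundary and at infinity. Write $Q_{(a)}$ for the mode-$a$ flattening. Stationarity gives

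$$Q_{(a)}Q_{(a)}^\top=\mathrm{Id}-A_a .$$

Hence $A_a\preceq\mathrm{Id}$, each flattening has operator norm at most one, and $t:=\|Q\|_F^2=\operatorname{tr}(\mathrm{Id}-A_a)$. We show that $t$ is few.

Write $x=\bar x+\sigma A_1^{1/2}g+\sigma(\mathrm{Id}-A_1)^{1/2}g'$, with $g,g'$ independent standard Gaussians. Fix $g'$ so that the event has conditional probability at least $\kappa$, and subtract two independent copies. Then multiply on the two sides by the contractions $A_2^{1/2}$ and $A_3^{1/2}$. If $F(g)$ is the Frobenius distance from $Q(g)=\sum_ig_iQ_i$ to rank at most $2s$, this yields

$$\Pr(F\le1)\ge\kappa^2.$$

The function $F$ is 1-Lipschitz. Gaussian concentration and $\operatorname{Var}F\le1$ give $\mathbb EF^2=O(1+\log(1/\kappa))$.

In the other direction, $\mathbb E\|Q(g)\|_F^2=t$. Wick's formula gives

$$\mathbb E\operatorname{tr}\big(Q(g)Q(g)^\top\big)^2=\operatorname{tr}\Big(\sum_iQ_iQ_i^\top\Big)^2+\operatorname{tr}\Big(\sum_iQ_i^\top Q_i\Big)^2+\sum_{i,j}\operatorname{tr}(Q_iQ_j^\top)^2\le3t,$$

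where the third term is at most the second by Cauchy–Schwarz. The largest $2s$ squared singular values therefore have expected sum at most $\sqrt{6st}$. Thus $\mathbb EF^2\ge t-\sqrt{6st}$, and $t=O(s+1+\log(1/\kappa))$ is few.

Let $N_a$ be spanned by the eigenvectors of $A_a$ with eigenvalue at least $1/2$. Its codimension is at most $2t$. The restriction of $P^0$ to $N_1\times N_2\times N_3$ has norm at most $\sqrt{8t}$. So for bounded $z\in N_1$, the matrix $P(z)$ is $\approx$ a matrix of rank at most $4t$. ∎

**Lemma C.5 (Rigidity of diagonal algebras).** *Let $M\in\mathbb R^{r\times r}$ and $\alpha,\beta\in\mathbb R^r$ be bounded, with $\alpha$ bounded below outside few coordinates. Suppose the codimension of $N$ is few, and*

$$\operatorname{diag}(\alpha\circ z)\equiv M^\top\operatorname{diag}(\beta\circ Mz)M\qquad\text{for all bounded }z\in N.$$

*Then $M\equiv\operatorname{diag}(c_1,\dots,c_r)\Pi$, where $\Pi$ is a permutation matrix and every $c_k$ is bounded and bounded below.*

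*Proof.* Change few entries of $\alpha$ so that all are bounded below. Put $\Psi_0=\operatorname{diag}(\beta)M\Pi_N\operatorname{diag}(\alpha)^{-1}$. Since $\Pi_N$ changes few coordinates, every bounded $z\in\mathbb R^r$ satisfies

$$\operatorname{diag}(z)\equiv M^\top\operatorname{diag}(\Psi_0z)M .$$

Take $z=\mathbf 1$. By (A3), changing few entries of $\Psi_0\mathbf 1$ gives a vector $b$ that is bounded below everywhere. Set $M'=M^\top\operatorname{diag}(b)$ and $\Psi=\operatorname{diag}(b)^{-1}\Psi_0$. Then $M'M\equiv\mathrm{Id}\equiv MM'$, and

$$\operatorname{diag}(\Psi z)\equiv M\operatorname{diag}(z)M'. \tag{C.2}$$

Multiplying two instances of (C.2) shows that $\Psi(z\circ z')\approx\Psi z\circ\Psi z'$ outside few coordinates.

Let $\psi_j$ be row $j$ of $\Psi$. Coordinate $j$ of the discrepancy is $z^\top B_jz'$, where $B_j=\operatorname{diag}(\psi_j)-\psi_j\psi_j^\top$. For independent uniform sign vectors, $|z^\top B_jz'|\ge\max_{k,l}|(B_j)_{kl}|$ with probability at least $1/4$. This follows by flipping the two signs that multiply a largest entry. Averaging shows that $B_j\approx0$ for all but few $j$. For each such $j$, every entry of $\psi_j$ is $\approx0$ or $\approx1$, and at most one is $\approx1$.

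Let $z$ indicate the columns in which none of these rows has an entry $\approx1$. Then $\operatorname{diag}(\Psi z)\equiv0$, so (C.2) gives $\operatorname{diag}(z)\equiv0$. Hence only few columns are missed, and $\Psi\equiv\Pi$ for a permutation matrix $\Pi$. It follows that

$$\operatorname{diag}(\beta/b)\,M\operatorname{diag}(\alpha)^{-1}\equiv\Pi.$$

By (A3), $\beta/b$ is bounded below outside few coordinates. Replace the exceptions by one and solve for $M$. ∎

## D REDUCTION TO AFFINE COMPETITORS

Condition on bounded block rows satisfying Lemma C.1. Conclusions in this section and the next are asserted on the event that $X$ is bounded. Let $D\supset I$ be a coordinate set with at least $n$ elements outside $I$.

A *candidate* is a bounded tuple $(R,\lambda,\mu,U,S)$. Here $R\subset[K]$, $\lambda,\mu\in\mathbb R^R$, every $\lambda_k$ is bounded below, $U\in\mathbb R^{D\times R}$, and $S$ is a symmetric tensor that will hold the surplus terms. The candidate *fits* if

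$$\sum_{k\in R}\lambda_kw_k^{\otimes p}\approx\sum_{k\in R}\mu_ku_k^{\otimes p}+S\qquad\text{on the coordinates }D. \tag{D.1}$$

Its *summary* is $(R,\lambda,\mu,U_I,S)$. Write $y_i$ for the rows of $U$, and restrict the rows $x_i$ to $R$.

A *model* is a bounded tuple $(R,\lambda,\mu,M,(b_i)_{i\in D},S)$, again with every $\lambda_k$ bounded below. It generates the candidate with rows $y_i=Mx_i+b_i$. A *list* is a finite set of summaries or models that depends only on the block rows. Its *entropy* is the logarithm of its size.

**Proposition D.1 (Linearization).** *Given a list of summaries with entropy at most $H$, there is a list of models with entropy $O(H\ell)$ such that the following holds with probability at least $1-e^{-n}$. Every fitting candidate whose summary is $\approx$ a listed summary is $\approx$ the candidate generated by a listed model.*

*Proof.* Put $\rho=\lfloor H/n\rfloor$. For a listed summary, let $A$ and $B$ have columns $\lambda_kw_{k,I}^{\otimes(p-1)}$ and $\mu_ku_{k,I}^{\otimes(p-1)}$. The entries of (D.1) with $p-1$ indices in $I$ give

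$$Ax_i\approx By_i+S_i\qquad(i\in D), \tag{D.2}$$

where $S_i$ is the corresponding slice of $S$. The least singular value of $A$ is bounded below.

Suppose that $B$ has more than $\rho$ singular values below a threshold $\tau$. Let $\Pi$ project onto the left singular vectors of its other singular values. Then $\ker(\Pi A)$ has dimension at least $\rho+1$, so $(\mathrm{Id}-\Pi)A$ has $\rho+1$ singular values bounded below. Since $y_i$ is bounded, (D.2) requires

$$\|(\mathrm{Id}-\Pi)(Ax_i-S_i)\|\le\Lambda^{O(1)}(\tau+\varepsilon).$$

By (C.1), a suitable $\tau=\Lambda^{-O(1)}$ makes this event have probability at most $e^{-2(\rho+1)}$ for each $i\notin I$. Use $n$ independent rows and a union bound over the list. With probability at least $1-e^{-n}$, no such summary is near that of a fitting candidate.

For each remaining summary, let $B^+$ invert the singular values that are at least $\tau$, and put $M=B^+A$. By (D.2), $y_i\approx Mx_i-B^+S_i+z_i$, where $z_i$ is bounded and lies in a fixed subspace of dimension at most $\rho$. Round the coordinates of all $z_i$ in that subspace. By (A1), this adds entropy $O(\rho d\ell)=O(H\ell)$. ∎

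## E RIGIDITY OF AFFINE COMPETITORS

Let $D=D'\sqcup J_2\sqcup\dots\sqcup J_p$, with $I\subset D'$. Choose $J_1\subset D'\setminus I$, and suppose every $J_a$ has size $n$.

**Proposition E.1 (Matching with few exceptions).** *Fix a list of models with entropy at most $H\le d^{p-\gamma}$, and put $\rho=\lfloor H/n\rfloor$. With probability at least $1-e^{-n}$, every listed model whose candidate fits has the following property. After its terms are relabeled, there are scalars $c_k$, bounded and bounded below, and a subspace $Z\subset\mathbb R^{D'}$ with*

$$\dim Z\le\rho\,\ell^{O(1)}/n^{p-2},$$

*such that all but few $k\in R$ satisfy*

$$\mu_kc_k^p\approx\lambda_k,\qquad (u_k/c_k-w_k)_{D'}\approx z_k\ \text{ for some }z_k\in Z. \tag{E.1}$$

*Proof.* Fix a model. Work in the algebra $\mathbb R^R\times\mathbb R^R$ with entrywise multiplication, and put $\xi_i=(x_i,Mx_i+b_i)$. For $f=(\alpha,\beta)$, define

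$$\begin{aligned}
\omega(f)&=\langle\lambda,\alpha\rangle-\langle\mu,\beta\rangle,\\
v(f)&=\lambda\circ\alpha-M^\top(\mu\circ\beta),\\
\Omega(f)&=\operatorname{diag}(\lambda\circ\alpha)-M^\top\operatorname{diag}(\mu\circ\beta)M,\\
P_f(z)&=\Omega\big(f\cdot(z,Mz)\big).
\end{aligned}$$

Fitting means that $\omega(\xi_{i_1}\cdots\xi_{i_p})\approx S_{i_1\dots i_p}$. Up to additive terms that do not involve $x_i$, we have

$$\omega(f\xi_i)=\langle v(f),x_i\rangle,\qquad v(f\xi_i)=\Omega(f)x_i,\qquad\Omega(f\xi_i)=P_f(x_i). \tag{E.2}$$

**Step 1: Typical rows.** Expose the rows in the order $D'\setminus J_1,J_1,\dots,J_p$. To each row $i\in J_1\cup\dots\cup J_p$ we attach $T_i$ *tests*. A test is an event for $x_i$ determined by the model and the earlier rows. Call the row *typical* if it belongs to no test of conditional probability below

$$e^{-4(p+2)(\rho+1)}/T_i. \tag{E.3}$$

A row is atypical with conditional probability at most $e^{-4(p+2)(\rho+1)}$. The probability of at least $n/4$ atypical rows is thus at most $2^{pn}e^{-(p+2)(\rho+1)n}$. By a union bound, with probability at least $1-e^{-n}$ every listed model has fewer than $n/4$ atypical rows. Assume this from now on.

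A row $i\in J_p$ has one test: that the fitting equations indexed by $D'\times J_2\times\dots\times J_{p-1}\times\{i\}$ hold. Let $V$ have columns $v(\xi_{i_1}\cdots\xi_{i_{p-1}})$, indexed by $D'\times J_2\times\dots\times J_{p-1}$. By (E.2), this test says that $V^\top x_i$ is $\approx$ a predetermined vector. Some row of $J_p$ is typical. So for a fitting model, Lemma C.2 gives

$$V\equiv0. \tag{E.4}$$

The constants here do not depend on the tests for the other rows, which we now define.

Fix a four-wise independent family $\mathcal G\subset\{\pm1\}^{D'}$ of size $d^{O(1)}$. Identify $g\in\mathcal G$ with the linear form $\sum_ig_i\xi_i$. A *short pair* $(f,r)$ consists of polynomials of degree at most $p$ in the earlier $\xi$'s, of the following form:

- $r$ is a sum of few monomials with bounded coefficients;
- $f$ is such a sum plus one leading term with coefficient one, which is a monomial or a monomial times some $g\in\mathcal G$.

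After rounding by (A1), there are $d^{O(1)}\exp(\rho\ell^{O(1)})$ short pairs. For each pair, put $f^+=f\xi_i+r$. The tests are:

1. $v(f^+)\approx0$.
2. $\Omega(f^+)\equiv0$.
3. The first component of $f^+$ fails to be bounded below at more than few of the coordinates where the first component of $f$ is bounded below.
4. $\zeta_j(f^+)\approx0$ outside few coordinates, with $\zeta_j$ defined in Step 4 from the model alone.

Each type is needed with at most $p$ choices of tolerances. We fix these in the order in which they are used, and the number of tests does not depend on them. Thus any test that contains a typical row is plausible. Rounding changes all expressions by $\approx0$, so we suppress it below.

**Step 2: Short relations with typical leading rows.** Replace $V$ by the low-rank matrix in (E.4), and group its columns by their last index. Lemma C.3 gives a typical $i_{p-1}\in J_{p-1}$ and a subspace

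$$\mathcal Q_{p-2}\subset\mathbb R^{D'}\otimes\mathbb R^{J_2}\otimes\dots\otimes\mathbb R^{J_{p-2}}.$$

If $p>3$, apply the lemma again to the orthogonal projection onto $\mathcal Q_{p-2}^\perp$, grouped by its last index, and continue. Each application multiplies the codimension bound by $O(\ell/n)$. We obtain typical rows $i_a\in J_a$ for $2\le a\le p-1$, and finally $\mathcal Q_1\subset\mathbb R^{D'}$ of codimension at most $\rho\ell^{O(1)}/n^{p-2}$. Put $Z=\mathcal Q_1^\perp$.

Identify tensors with multilinear polynomials, and read these applications in reverse order. Every bounded linear form $f_1$ that is $\approx$ an element of $\mathcal Q_1$ extends to a chain

$$f_a=f_{a-1}\xi_{i_a}+r_a\quad(2\le a\le p-1),\qquad v(f_{p-1})\approx0. \tag{E.5}$$

Each $r_a$ has few monomials, has bounded coefficients, and involves only rows exposed before $i_a$.

We use two kinds of starting form. The first is $f_1=\Pi_{\mathcal Q_1}g$ for $g\in\mathcal G$, which differs from $g$ in few coordinates.

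For the second, apply Lemma C.3 to the $J_1$ columns of the orthogonal projection onto $Z$, one column per group. The resulting codimension is at most $\rho\ell^{O(1)}/n^{p-1}<1$, because $H\le d^{p-\gamma}$. So there are a typical $i_1\in J_1$ and a starting form $f_1=f_0\xi_{i_1}+r_1$, with $f_0=1$ and $r_1$ as above. Call its chain *monic*.

In both cases the pairs $(f_{a-1},r_a)$ are short. Test 1 at row $i_{p-1}$, with (E.2) and Lemma C.2, gives for every one of these chains

$$\Omega(f_{p-2})\equiv0. \tag{E.6}$$

**Step 3: $M$ is almost a scaled permutation.** Use the monic chain. We claim that the first component of each $f_a$ is bounded below outside few coordinates. This holds for $f_0$.

For the inductive step, consider the coordinates where the first component of $f_{a-1}$ has modulus at least $\Lambda^{-b}$. The conditional probability that $s+1$ of them have modulus below $\Lambda^{-b'}$ in $f_a$ is at most $(K\Lambda^{b+1-b'})^{s+1}$. For a suitable constant $b'$ and a few integer $s$, this is below (E.3). The typical row $i_a$ therefore avoids Test 3, which proves the claim.

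By (E.6), row $i_{p-2}$ belongs to Test 2. Lemma C.4 gives a subspace, whose codimension is few, on which $P_{f_{p-3}}(z)\equiv0$. Writing $f_{p-3}=(\alpha,\beta)$, this says

$$\operatorname{diag}(\lambda\circ\alpha\circ z)\equiv M^\top\operatorname{diag}(\mu\circ\beta\circ Mz)M.$$

Lemma C.5 now shows that $M\equiv\operatorname{diag}(c_k)\Pi$.

**Step 4: Removing the leading rows.** The existence of this representation, with the constants just obtained, is a property of $M$ alone. For each model that has one, fix a representation in advance and relabel so that $\Pi=\mathrm{Id}$. Omit Test 4 for all other models. For $f=(\alpha,\beta)$, put

$$\zeta_j(f)=\big(\lambda_k\alpha_k-\mu_k\beta_kc_k^{\,j}\big)_{k\in R}.$$

Then $\Omega(f)\equiv\operatorname{diag}\zeta_2(f)$. By (E.6), $\zeta_2(f_{p-2})\approx0$ outside few coordinates.

The vector $\zeta_j(f\xi_i+r)$ is affine in $x_i$, with linear part

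$$\operatorname{diag}(\lambda_k\alpha_k)-\operatorname{diag}(\mu_k\beta_kc_k^{\,j})M\equiv\operatorname{diag}\zeta_{j+1}(f).$$

Suppose $\zeta_j(f_a)\approx0$ outside few coordinates. Test 4 at row $i_a$ and Lemma C.2 give the same conclusion for $\zeta_{j+1}(f_{a-1})$.

Descending the monic chain gives $\zeta_p(1)\approx0$ outside few coordinates, which is the first assertion of (E.1). Descending the other chains gives the same for $\zeta_{p-1}(\Pi_{\mathcal Q_1}g)$. Put $e_k=(u_k/c_k-w_k)_{D'}$. Since $\lambda_k$ is bounded below, these two facts show that for each $g\in\mathcal G$,

$$\langle g,\Pi_{\mathcal Q_1}^\top e_k\rangle\approx0\qquad\text{for all but few }k.$$

By four-wise independence and the Paley–Zygmund inequality, every vector $z$ satisfies $\langle g,z\rangle^2\ge\|z\|^2/2$ for at least $1/12$ of $\mathcal G$. Averaging over $g$ gives $\Pi_{\mathcal Q_1}^\top e_k\approx0$ for all but few $k$. Finally, $e_k-\Pi_{\mathcal Q_1}^\top e_k\in Z$. ∎

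## F PROOFS OF THE MAIN RESULTS

### F.1 Proof of Theorem 3.2

With probability at least $1-1/(2\Lambda)$, the matrix $X$ is bounded and Lemma C.1 holds. The column norms are then bounded and bounded below, so we may absorb them into the weights. For any competitor, let $S$ be the sum of its last $E$ terms. By (A1), approximating $S$ costs entropy $H_*=O(Ed\ell)$.

We construct coordinate sets $D_t\supset I$ and lists of summaries, with entropy at most $H_t$, that satisfy the following invariant.

> Whenever an admissible $\lambda$ and a competitor have residual at most $\varepsilon$, the first $K$ competitor terms can be relabeled and boundedly rescaled so that, for some $R\subset[K]$:
>
> (a) for $k\notin R$, we have $\mu_k\approx\lambda_k$ and $u_k\approx w_k$ on $D_t$;
>
> (b) the summary of the terms in $R$, together with $S$, is $\approx$ a listed summary.

By (a), the terms in $R$ form a fitting candidate on $D_t$. Initially take $D_0=[d]$, $R=[K]$, and the list of all rounded summaries. Then $H_0=O(Km\ell)+H_*$.

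Given stage $t$, apply Proposition D.1 and then Proposition E.1, and put $D_{t+1}=D'$. Rescale each term by its $c_k$. The number of exceptional terms and the dimension of $Z$ are at most fixed integers

$$\bar r\le\ell^{O(1)}H_t/n,\qquad\bar z\le\ell^{O(1)}H_t/n^{p-1}.$$

If $\bar z=0$, then (E.1) says that the nonexceptional terms satisfy (a) on $D_{t+1}$. Replace $R$ by the exceptional set. Listing this set, its weights and its block coordinates costs entropy $O(\bar rm\ell)$.

If $\bar z\ge1$, keep $R$. By (E.1), the summary is determined up to $\approx$ by $S$, the true block rows, and the following data:

- the set $R$ and the weights $\lambda$;
- the exceptional set, with its competitor weights and block coordinates;
- an orthonormal basis of $Z$ and the coordinates of every $z_k$ in that basis.

These data cost entropy $O(\ell(\bar rm+\bar z(K+d)))$.

In either case the new list depends only on the block rows, and its entropy is at most

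$$\ell^{O(1)}\Big(\frac mn+\frac{K+d}{n^{p-1}}\Big)H_t+H_*\ \le\ d^{-\eta/2}H_t+H_*=:H_{t+1}. \tag{F.1}$$

In particular $H_t\le H_0+2H_*$. The model lists therefore have entropy $O(\ell^2(Km+Ed))\le d^{p-\gamma}$, as Proposition E.1 requires. Because the lists do not depend on the rows outside $I$, those rows can be reused in later rounds at the cost of a union bound.

After $L$ rounds, $H_L\le1+2H_*$. Run one more round. Since $E\le d^{p-2-\gamma}$, it has $\bar z=0$. It leaves $|R|\le E\ell^{O(1)}$, and in particular $R=\emptyset$ when $E=0$. All other terms match on $D_{L+1}$.

At most $d/3$ coordinates were discarded. Repeat the construction with the same block and a disjoint set of discarded coordinates. All but $E\ell^{O(1)}$ of the first $K$ competitor terms are matched in both runs. By Lemma C.1, the block columns have lengths and pairwise angles (between lines) bounded below. So a term matched in both runs is matched to the same true term, with scale factors that agree up to $\approx$. It therefore matches on all coordinates.

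The total failure probability is at most $1/(2\Lambda)+4(L+1)e^{-n}\le1/\Lambda$. ∎

### F.2 Proof of Theorem 3.1

Return to unit columns. Apply Theorem 3.2 with $E=0$ and $\varepsilon=\Lambda^{-A}$, where $A$ is a large constant chosen below. With $C_1$ independent of $A$,

$$\|\Phi_p(\lambda,W)-\Phi_p(\mu,U)\|_F\le\varepsilon\quad\Longrightarrow\quad\operatorname{dist}\le\Lambda^{C_1}\varepsilon. \tag{F.2}$$

Fix an admissible $\lambda$, and let $\mathcal J$ be the derivative at zero of $V\mapsto\sum_k\lambda_k(w_k+v_k)^{\otimes p}$. The true terms are separated by $\Lambda^{-O(1)}$, and the derivative of $w\mapsto w^{\otimes p}$ at a unit vector has least singular value $\sqrt p$. So there is a constant $C_2$, independent of $A$, such that for $\|V\|_F\le\Lambda^{-C_2}$:

- the perturbed terms form a competitor;
- its distance from the truth is between $\Lambda^{-C_2}\|V\|_F$ and $\Lambda^{C_2}\|V\|_F$;
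- its tensor differs from $\Phi_p(\lambda,W)+\mathcal JV$ by at most $\Lambda^{C_2}\|V\|_F^2$.

Take any $V$ of norm $t=2\Lambda^{C_1+C_2}\varepsilon$. Its distance exceeds the bound in (F.2), so its residual exceeds $\varepsilon$. For large $A$ the quadratic error is at most $\varepsilon/2$, and hence $\|\mathcal JV\|_F\ge\varepsilon/2$. This proves

$$\sigma_{\min}(\mathcal J)\ge\tfrac14\Lambda^{-C_1-C_2}. \tag{F.3}$$

Now consider any competitor with residual at most $\varepsilon$. Match its terms by (F.2) and contract the $k$th difference with $w_k^{\otimes(p-1)}$. This shows that, after a sign change, $u_k\approx w_k$ and $\mu_k\approx\lambda_k$. Its terms can therefore be written as $\lambda_k(w_k+v_k)^{\otimes p}$, with $\|V\|_F\le\Lambda^{O(1)}\varepsilon$. For large $A$, (F.3) and the quadratic error bound make the residual at least $\frac18\Lambda^{-C_1-C_2}\|V\|_F$. This gives (2).

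If instead the residual exceeds $\varepsilon$, then (2) follows from $\operatorname{dist}\le3\Lambda$, provided $C\ge A+2$. ∎

### F.3 Proofs of Proposition 3.3 and Corollary 3.4

For Proposition 3.3(i), the domain of $\mathcal J$ has dimension $Kd>d^p$, so $\mathcal J$ has a nonzero kernel vector $V$. As $t\to0$, the perturbation $tV$ has residual $O(t^2)$ and distance of order $t$.

For (ii), view symmetric tensors as forms in a variable $y$. Then

$$\sum_k\lambda_k\big(\langle w_k,y\rangle^p-\langle w_k+z,y\rangle^p\big)=\langle z,y\rangle F(y),$$

where $F$ has degree $p-1$ and coefficients at most $d^{O(1)}\max_k|\lambda_k|$ (here $K\le d^{O(1)}$, as throughout). Write $F$ as a sum of at most $d^{p-2}$ terms, each a monomial of degree $p-2$ times a linear form. The right side is then a sum of at most $d^{p-2}$ products of $p$ linear forms. By polarization, each product is a combination of $2^{p-1}$ $p$th powers with the stated norm bound. ∎

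For Corollary 3.4, optimality of $\widehat\theta$ and the triangle inequality give

$$\|\Phi_4(\widehat\theta)-\Phi_4(\lambda,W)\|_F\le2\|\widehat{\mathcal T}-\Phi_4(\lambda,W)\|_F\le2\big(\|\widehat{\mathcal T}-\mathcal T_h\|_F+\|\mathcal B\|_F\big).$$

Now apply (2). ∎
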